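# The Price of Causality for Storage Fleets: Exact Costs and Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator buys batteries in advance to cover a set $E$ of demand signals. The price of causality is the ratio between the least cost when the signal arrives one sample at a time and the least cost when an oracle announces it. Li, Shetty, Poolla and Varaiya computed the causal cost when $E$ is the Minkowski sum of the unit batteries and their total capacity is at most twice their total rate. We give a linear program that bounds this cost from below for every initially empty fleet. It is exact on a much larger class, which includes all fleets with two distinct durations and all fleets with durations of at most seven periods. For arbitrary $E$, horizon and fleet size, the worst price of causality over durations at most $D$ is exactly $2-2/D$ when $2\le D\le 33$. For large $D$ it exceeds $2$, but it never exceeds $e=2.718\ldots$

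## I. Introduction

A fleet of unequal batteries faces a conflict that a single battery does not. To absorb a surge, its short-duration units should be empty. To cover a shortfall, they should be full. An operator who knows the future can prepare for whichever comes. An operator who does not must buy more.

How much more? Li et al. [1] posed this question and answered it in one regime. Let battery $i$ have rate $r_i$, capacity $C_i$ and price $\pi_i$, and let the demand be any signal that one unit of each battery could jointly produce. If $\sum_i C_i\le 2\sum_i r_i$ and the horizon is long, their Theorem 3 gives the causal cost as

$$\min_{\alpha\ge0}\ \sum_i\alpha_i\pi_i\quad\text{s.t.}\quad \sum_i\alpha_ir_i\ge\sum_i r_i,\quad \sum_i\alpha_i\min(2r_i,C_i)\ge\sum_iC_i. \tag{1}$$

With five-minute periods, this hypothesis allows ten minutes of storage. We study what happens without it.

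### A. Our Contribution

For batteries that start empty, we prove the following.

- An explicit linear program bounds the causal cost from below for every fleet. It is exact under a much weaker hypothesis than that of [1], and it contains (1) as a special case (Theorem 1). It can be inexact with three batteries (Proposition 2).
- For every fleet, demand set and horizon, multiplying rates by $e$ and capacities by $5/2$ replaces the oracle. Hence the price of causality is at most $e$ (Theorem 2).
- Over durations at most $D$, the worst price of causality is exactly $2-2/D$ for $2\le D\le33$. It is strictly greater than $2$ for large $D$ (Theorem 3).

### B. Related Work

One line of research describes what a fleet can do offline. Mukhi et al. [2] give an exact description by generalized polymatroids. For pure discharge, Evans et al. [3] and Zachary et al. [4] characterize the feasible signals by a single curve and show that a causal policy serves all of them. The profile used below carries the same information as their curve.

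Foresight matters once charging and discharging alternate. Madjidian et al. [5] quantify the resulting trade-off for deferrable loads. Elsaadany and Almassalkhi [6] certify a causal dispatch rule for fleets with a common power-to-energy ratio. Neither work compares causal and oracle procurement costs.

The closest work is [1], and we know of no published extension of its Theorem 3. We borrow two of its ideas: testing a policy on two signals with a common past, and cutting a battery into blocks. Lemma 1 adapts Blackwell's comparison of experiments [7]. The telescoping over scales in Theorem 2 follows the proofs of $K$-divisibility in interpolation theory [8], and averaging over geometric scales is familiar from online bidding [9]. The step specific to storage is the three-level policy of Lemma 4.

Section II sets up the model and Section III treats the oracle. Section IV states the main results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

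### C. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\oplus$ for the Minkowski sum. The increment of a sequence is $\Delta y$, and $\operatorname{osc}y=\sup y-\inf y$. Demand signals are denoted by $d$, so that $e$ is always Euler's number.

## II. Storage Procurement

Unit battery $i\in[N]$ has price $\pi_i>0$ and output set

$$S_i=\Big\{s\in\mathbb R^T:\ |s^t|\le r_i,\ \ 0\le \textstyle\sum_{k\le t}s^k\le C_i\ \ \forall t\in[T]\Big\}.$$

We take $0<r_i\le C_i$, since lowering a larger rate to $C_i$ does not change $S_i$. The *duration* of the battery is $\tau_i=C_i/r_i$. Put $R=\sum_ir_i$, $C=\sum_iC_i$ and $D=\lceil\max_i\tau_i\rceil$.

A mix $\alpha\ge0$ *covers* $E\subset\mathbb R^T$ if each $d\in E$ can be written as $\sum_is_i$ with $s_i\in\alpha_iS_i$. It covers $E$ *causally* if each $s_i^t$ can be chosen as a function of $d^1,\dots,d^t$. Let $J^*$ and $J^{**}$ be the least values of $\sum_i\alpha_i\pi_i$ in the two cases. We assume $0<J^*<\infty$ and set $\mathrm{PoC}=J^{**}/J^*$.

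The *profile* of a mix is

$$f_\alpha(t)=\sum_i\alpha_i\min(r_it,\,C_i),\qquad t\ge0.$$

We write $f$ for the profile of $\alpha=(1,\dots,1)$.

**Remark 1.** Our batteries start empty, as in the storage simulation of [1]. Theorem 3 of [1] is stated without a condition on the initial charge, but it needs one. Take two batteries with $r_i=C_i=1$ and prices $1$ and $2$, one empty and one full. Then (1) has value $2$. Yet $d^1=\pm1$ forces $\alpha_1,\alpha_2\ge1$, which costs $3$.

## III. The Oracle Case

With an oracle, only the profile matters.

**Proposition 1.** *Let $E=S_1\oplus\dots\oplus S_N$ and $T\ge D$. Then $\alpha$ covers $E$ if and only if $f_\alpha(n)\ge f(n)$ for all $n\in[D]$.*

See Appendix A for the proof.

## IV. The Price of Causality

### A. Exact Causal Cost

A causal operator must be ready, in a single state, both to discharge for $k$ periods and to charge for $l$ periods. This suggests replacing $f$ by

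$$F(n)=\min\big\{C,\ f(\lfloor n/2\rfloor)+f(\lceil n/2\rceil)\big\},$$

and solving the linear program

$$L=\min_{\alpha\ge0}\ \sum_i\alpha_i\pi_i\quad\text{s.t.}\quad \sum_i\alpha_i\min(nr_i,C_i)\ge F(n)\quad\forall n\in[D]. \tag{2}$$

Call an integer $k\ge1$ an *active corner* if $|\tau_i-k|<1$ for some $i$ and $f(k)+f(k+1)<C$.

**Theorem 1.** *Let $E=S_1\oplus\dots\oplus S_N$ and $T\ge\lceil3D/2\rceil$. Then $J^{**}\ge L$. Moreover, $J^{**}=L$ if either of the following holds:*

*(a) all active corners lie in a set of two consecutive integers;*

*(b) some optimal solution of (2) uses at most two distinct durations.*

Appendix B constructs the policies. In particular, $J^{**}=L$ at all prices when the fleet has at most two distinct durations. The same is true whenever

$$\sum_iC_i\le\sum_i\big[\min(3r_i,C_i)+\min(4r_i,C_i)\big], \tag{3}$$

because then only $1$ and $2$ can be active. Every fleet with $D\le7$ satisfies (3).

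**Remark 2.** The hypothesis $C\le2R$ of [1] implies (3), and in fact leaves no active corner. It gives $F(1)=R$ and $F(n)=C$ for $n\ge2$, so (2) reduces to (1).

### B. A Bound for Every Fleet

**Theorem 2.** *Let $E$ and $T$ be arbitrary, and suppose $\alpha$ covers $E$. Then batteries with rates $e\,\alpha_ir_i$ and capacities $\frac52\alpha_iC_i$ cover $E$ causally. In particular, $\mathrm{PoC}\le e$.*

The proof, in Appendix C, obtains the policy by duality and does not give it in closed form. Since $F\ge f$ at the integers, every fleet in the setting of Theorem 1 satisfies
$$J^*\le L\le J^{**}\le eJ^*.$$

### C. The Worst Case

For an integer $D$, let $\gamma(D)$ be the supremum of $\mathrm{PoC}$ over all fleets with durations at most $D$, and over all prices, demand sets and horizons.

**Theorem 3.**

*(a) $\gamma(D)=2-2/D$ for $2\le D\le33$.*

*(b) $2<\gamma(D)\le e$ for all sufficiently large $D$.*

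*Both lower bounds hold with $E=S_1\oplus\dots\oplus S_N$.*

This is proved in Appendix D. We do not claim that $33$ is the largest possible threshold.

## V. Examples

### A. Two Batteries

The storage simulation in [1] has $D=3$ and reports a peak price of causality of $1.33$. By Theorem 3(a), no instance with $D=3$ exceeds $4/3$.

Next take one-hour and four-hour batteries with five-minute periods: $(r_i,C_i)=(1,12),(1,48)$ and $E=S_1\oplus S_2$. Here $C=30R$ and $F(n)=\min(2n,\,24+n,\,60)$. For $T\ge72$, Proposition 1 and Theorem 1 give

$$J^*=\min(2\pi_2,\ \pi_1+\pi_2,\ 5\pi_1),\qquad J^{**}=\min(2\pi_2,\ 2\pi_1+\pi_2,\ 5\pi_1).$$

### B. Three Batteries

Some hypothesis is needed for equality in Theorem 1.

**Proposition 2.** *Let $(r_i,C_i)=(2,2),(1,6),(1,24)$, $E=S_1\oplus S_2\oplus S_3$ and $T\ge36$. Then $J^{**}>L$ for some prices.*

This fleet has three durations, and its active corners are $1$ and $6$. Appendix E has the proof.

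## VI. Conclusion

We extended the exact storage result of [1] to a much wider class of fleets and bounded the price of causality of every initially empty fleet by $e$. We also found the exact worst case for durations up to 33 periods. Two questions remain open: the exact causal cost outside the cases of Theorem 1, and the value of $\lim_{D\to\infty}\gamma(D)$, which lies in $(2,e]$.

## Appendix

### A: Preliminaries and Proof of Proposition 1

The prefixes $(d^1,\dots,d^t)$ of signals in $E$ form a tree rooted at the empty prefix. Let $X(v)$ be the sum of the entries of prefix $v$. A function on the tree *has rate $r$* if it changes by at most $r$ across each edge. Let $B(r,K)$ be the set of functions with rate $r$ and values in $[0,K]$.

A fleet $(\rho_j,K_j)_j$ covers $E$ causally exactly when

$$X\in\textstyle\bigoplus_jB(\rho_j,K_j).$$

The summands vanish at the root automatically, since they are nonnegative and $X$ is zero there. Batteries with zero rate or capacity are discarded throughout.

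Each $B(r,K)$ is convex, and compact in the product topology. So the set of mixes that cover $E$ causally is closed, convex and upward closed. Strict separation, followed by a small increase of every price, gives:

**(S)** If $\alpha\ge0$ does not cover $E$ causally, then $J^{**}>\sum_i\alpha_i\pi_i$ for some positive prices.

*Splitting a battery.* Write $K=kr+\beta$ with $k$ an integer and $0\le\beta<r$, and let

$$A=\textstyle\bigcup_{j\ge0}[jr,\,jr+\beta]. \tag{4}$$

An interval in $[0,\infty)$ of length at most $r$ has measure at most $\beta$ inside $A$ and at most $r-\beta$ outside. Writing $y=|[0,y]\cap A|+|[0,y]\setminus A|$ therefore shows

$$B(r,K)=B\big(\beta,(k+1)\beta\big)\oplus B\big(r-\beta,k(r-\beta)\big),$$

the inclusion $\supseteq$ being obvious. So every fleet is equivalent, both offline and causally, to a *split fleet* with integer durations. The two have the same profile at the integers.

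**Lemma 1.** *Let fleets $(r_i,C_i)_i$ and $(\rho_j,K_j)_j$ have profiles $g$ and $G$, with $g(n)\ge G(n)$ for all integers $n\ge1$. Then on any tree, $\bigoplus_jB(\rho_j,K_j)\subseteq\bigoplus_iB(r_i,C_i)$.*

*Proof.* Split the second fleet. Now $G$ is affine between integers and $g$ is concave, so $g\ge G$ on $[0,\infty)$. Letting $t\to0$ and $t\to\infty$ compares the total rates and total capacities.

For $u_i,v_i\ge0$, the function $\psi(\tau)=\min_i(u_i+v_i\tau)$ is a nonnegative combination of $1$, $\tau$ and functions $\min(t,\tau)$. Hence

$$\sum_j\min_i(u_i\rho_j+v_iK_j)=\sum_j\rho_j\psi(K_j/\rho_j)\le\sum_ir_i\psi(C_i/r_i)\le\sum_i(u_ir_i+v_iC_i).$$

By linear programming duality, there are $m_{ij}\ge0$ with $\sum_im_{ij}=1$, $\sum_jm_{ij}\rho_j\le r_i$ and $\sum_jm_{ij}K_j\le C_i$. Given $y_j\in B(\rho_j,K_j)$, assign $\sum_jm_{ij}y_j$ to battery $i$. ∎

*Proof of Proposition 1.* Charging all unit batteries as fast as possible stores $f(n)$ in $n$ periods, so $f_\alpha(n)\ge f(n)$ is necessary. Both profiles are constant from $D$ on. Sufficiency follows from Lemma 1, applied to the path of each signal. ∎

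The next lemma lets us design policies without regard to initial charge or total capacity.

**Lemma 2.** *Suppose $0\le X\le C$, and $X+\delta\in\bigoplus_jB(\rho_j,K_j)$ for some constant $\delta$. Let $G$ be the profile of this fleet. Then every fleet whose profile is at least $\min(G,C)$ at the integers covers $E$ causally.*

*Proof.* We first prove a claim. Let $Y=\sum_jy_j$ with $y_j\in B(\rho_j,K_j)$, and suppose $Y\ge\delta\ge0$. Then $Y-\delta\in\bigoplus_jB(\rho_j,K'_j)$ for some $K_j'\le K_j$ with $\sum_jK'_j=\sum_jK_j-\delta$.

Take $K_j'=\min(h\rho_j,K_j)$, with the least $h\ge0$ that gives this sum. The set $I=\{j:K_j\ge h\rho_j\}$ is nonempty. Put

$$\rho=\sum_{j\in I}\rho_j,\qquad z=\Big(\sum_{j\in I}y_j-\delta\Big)\Big/\rho,\qquad z_j=y_j/\rho_j\quad(j\notin I).$$

The functions $z$ and $z_j$ have rate $1$ and are at most $h$. At each node, let $w$ be the unique solution of

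$$\rho(w-z)=\sum_{j\notin I}\rho_j(z_j-w)^+.$$

This solution is nondecreasing in $z$ and the $z_j$, and adding a constant to all of them adds it to $w$. So $w$ has rate $1$ and $w\le h$.

Set $y'_j=\rho_jw$ for $j\in I$, and $y_j'=\rho_j\min(z_j,w)$ otherwise. Then $\sum_jy_j'=Y-\delta\ge0$, which forces $w\ge0$. Thus $y_j'\in B(\rho_j,K_j')$, proving the claim.

Apply the claim to $Y=X+\delta$. Here $\delta\ge0$, as one sees at the root. This represents $X$ by a fleet of some total capacity $K'$. If $K'>C$, replace each summand by its capacity minus itself, apply the claim to $K'-X\ge K'-C$, and take complements again. The final fleet has total capacity at most $C$, and no rate or capacity has grown. Its profile is at most $\min(G,C)$, so Lemma 1 applies. ∎

### B: Proof of Theorem 1

In Lemmas 3 and 4, the sequences $x_i$ may depend on the entire signal. The policies never observe them.

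**Lemma 3.** *Suppose $0\le X\le C$. Suppose also that along each signal $X=x_1+x_2$, where $x_1$ has rate $r$ and values in $[0,c]$, and $x_2$ has rate $p$. Let $\varphi(n)=\min(rn,c)+pn$. Then a fleet with profile $g$ covers $E$ causally if, for all integers $n\ge1$,*

$$g(n)\ge\min\{C,\ \varphi(\lfloor n/2\rfloor)+\varphi(\lceil n/2\rceil)\}.$$

*In particular, it suffices that*

$$g(n)\ge\min\{C,\ (r+p)n,\ 2c+pn\}. \tag{5}$$

*Proof.* The interval $I_t=[-r,r]\cap[d^t-p,\,d^t+p]$ contains $\Delta x_1(t)$. Let $P_0=0$, and let $P_t$ be the point of $P_{t-1}+I_t$ nearest to zero. Then $P$ is causal with rate $r$, and $X-P$ has rate $p$. If $r=0$, Lemma 2 finishes the proof, so assume $r>0$.

An *excursion* is a maximal run of times on which $P$ has one strict sign. When $P_t>0$ we have $\Delta P_t=\min I_t\le\Delta x_1(t)$. Likewise $\Delta P_t\ge\Delta x_1(t)$ when $P_t<0$. So for $t$ in an excursion starting at $t_0+1$,

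$$|P_{t_0}|+|P_t|=|P_t-P_{t_0}|\le c. \tag{6}$$

Write $c=kr+\beta$ and take $A$ from (4). We split $P=a+b$ causally. Put $b_t=0$ when $P_t=0$. On an excursion starting at $t_0+1$, put

$$\omega=|b_{t_0}|,\qquad b_t=\operatorname{sgn}(P_t)\,\big|A\cap[\omega,\ \omega+|P_t|]\big|.$$

Since $\omega\le|P_{t_0}|$, (6) places this interval inside $[0,c]$. Hence $|b_t|\le(k+1)\beta$ and $|a_t|\le k(r-\beta)$.

Within an excursion, and on a step to zero, the defining interval gains or loses a piece of length at most $r$. So $|\Delta b|\le\beta$ and $|\Delta a|\le r-\beta$ on those steps.

On the first step of an excursion, $|P_{t_0}|+|P_{t_0+1}|\le r$. It follows that $\omega\le\beta$, that $|a_{t_0}|\le r-\beta$, and that $|\Delta b|=\min(\beta,\ \omega+|P_{t_0+1}|)$. If this minimum is $\beta$, then $|\Delta a|=|\Delta P|-\beta\le r-\beta$. Otherwise $a_{t_0+1}=0$, and again $|\Delta a|\le r-\beta$.

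So, up to a constant, $X$ lies in

$$B\big(\beta,2(k+1)\beta\big)\oplus B\big(r-\beta,2k(r-\beta)\big)\oplus B(p,2pT).$$

At an integer $n$, the profile of this fleet is at most

$$\beta\min(n,2k+2)+(r-\beta)\min(n,2k)+pn=\varphi(\lfloor n/2\rfloor)+\varphi(\lceil n/2\rceil).$$

Now apply Lemma 2. ∎

*Proof of Theorem 1.*

**Lower bound.** Fix $n\in[D]$, and let $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. The state $x_i'=\min(kr_i,C_i)$ holds energy $f(k)$ and can release all of it in $k$ periods.

Move a vector $h$ linearly from $0$ to $(\min(lr_i,C_i))_i$, and then on to $(C_i)_i$. Stop when $\sum_ih_i=C-f(k)$. The state $x_i''=C_i-h_i$ also holds $f(k)$, and it can absorb $\min\{C-f(k),f(l)\}$ in $l$ periods.

Charging at constant rates for $D$ periods reaches either state, with the same aggregate signal. So the tree has two nodes at distance at most $n$ whose values of $X$ differ by $F(n)$. Any causal cover therefore has $f_\alpha(n)\ge F(n)$, and $J^{**}\ge L$.

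For the converse, let $\alpha$ solve (2) and put $g=f_\alpha$. Since $F(D)=C$, we have $g(n)\ge F(n)$ for all $n\ge1$. Represent $E$ by the split fleet, and let $f$ now denote its profile. This does not change $F$.

**Case (a).** Let $H\ge1$ be least with $f(H)+f(H+1)\ge C$. The active corners are exactly the durations below $H$ in the split fleet. Let those batteries have total rate $r$ and total capacity $c$, and let $p=R-r$.

Their durations lie in two consecutive integers, so their joint profile at the integers is $\min(rn,c)$. Thus $\varphi=f$ on $\{0,\dots,H\}$. The requirement of Lemma 3 equals $F(n)$ for $n\le2H$, and it is at most $C=F(n)$ for $n>2H$. So $\alpha$ covers $E$ causally.

**Case (b).** Choose $\alpha$ with at most two durations. Then $g(t)=\min\{R't,\ \ell(t),\ C'\}$, where $\ell$ is affine and nondecreasing with $\ell(0)\ge0$. Feasibility gives $R'\ge R$ and $C'\ge C$. If $\ell(1)\ge C$, then (5) holds with $r=c=0$ and $p=R$.

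Otherwise let $m$ be the largest integer with $\ell(m)<C$. The concave function

$$\hat f(t)=2f(t/2)$$

is affine between integers and equals $f(\lfloor n/2\rfloor)+f(\lceil n/2\rceil)$ at each integer $n$. Hence $\ell\ge\hat f$ on $[0,m]$.

Let $t_0$ minimize the convex function $\ell-\hat f$ on $[0,m]$. By first-order optimality, $\hat f$ has a supporting line $\ell'$ at $t_0$, with slope in $[0,R]$, such that $\ell-\ell'$ is also minimized at $t_0$. So $\ell'\le\ell$ on $[0,m]$.

Every such line has the form $2c+pt$. Here $c$ is the capacity of the batteries with duration below $t_0/2$, together with a fraction of those with duration exactly $t_0/2$, and $p$ is the rate of the remainder. With this grouping, (5) holds for $n\le m$ because $\ell'\le\ell$. It holds for $n>m$ because $\ell(n)\ge C$. ∎

### C: Proof of Theorem 2

**Lemma 4.** *Suppose that along each signal $X=x_1+x_2+x_3$, where $x_1\in[0,c_1]$ with $c_1>0$, $x_2\in[0,c_2]$ has rate $p_2$, and $x_3$ has rate $p_3$. Then $X=y_1+y_2+y_3$ on the tree, where $y_2$ has rate $p_2$, $y_3$ has rate $p_3$, and*

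$$\operatorname{osc}y_1\le3c_1,\qquad \operatorname{osc}(y_1+y_2)\le2(c_1+c_2).$$

*Proof.* Put $h_i=c_i/2$ and $h=h_1+h_2$. Start from $y=0$ and always set $y_1=X-y_2-y_3$. At each step, choose $|\Delta y_2|\le p_2$ and $|\Delta y_3|\le p_3$ to minimize $(|y_1|-h_1)^+$. Break ties by minimizing $y_2^2+(y_1+y_2)^2$.

Fix a signal, and let $\delta_i=y_i-(x_i-h_i)$ for $i=1,2$. We show by induction that

$$|\delta_1|\le2h_1,\qquad|\delta_2|\le h,\qquad|\delta_1+\delta_2|\le h.$$

These hold initially. By symmetry it suffices to check the upper bounds after a step.

1. If $y_1\le h_1$, then $\delta_1\le2h_1$. Otherwise $\Delta y_2=p_2$ and $\Delta y_3=p_3$, so $\delta_1$ has not increased.
2. Suppose $y_1<h_1$. Then $y_2\le0$ or $\Delta y_2=-p_2$. If neither held, slightly lowering $\Delta y_2$ would improve the second objective without harming the first. So either $\delta_2\le h_2$ or $\delta_2$ has not increased. In both cases $\delta_2\le h$.
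3. Suppose $y_1>-h_1$. Then $y_1+y_2\le0$ or $\Delta y_3=p_3$, by the same argument with $\Delta y_3$ raised. So either $\delta_1+\delta_2\le h$ directly, or this sum has not increased.
4. If $y_1\ge h_1$, then $\delta_1\ge0$, and item 3 gives $\delta_2\le h$. If $y_1\le-h_1$, then $\delta_1\le0$, and item 2 gives $\delta_1+\delta_2\le h$.

It follows that $|y_1|\le3h_1$ and $|y_1+y_2|\le2h$. ∎

We use two classical facts.

- *Kantorovich–Rubinstein duality* [10]. On a finite metric space, let $\nu$ be a signed measure of total mass zero. The maximum of $\langle\nu,y\rangle$ over 1-Lipschitz $y$ equals the least cost of transporting $\nu^+$ to $\nu^-$.
- *Successive shortest paths* [11, Ch. 9]. Take a network with integer capacities and nonnegative costs. Starting from zero flow, repeatedly augment along a shortest simple source–sink path of the residual network. This ends at a maximum flow, and every intermediate flow has least cost for its value.

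*Proof of Theorem 2.* Absorb $\alpha_i$ into $r_i$ and $C_i$. Each signal imposes a closed condition on the compact set $\prod_iB(er_i,\frac52C_i)$. So we may assume that $E$, and hence the tree, is finite.

By Lemma 2, it suffices to represent $X$ up to a constant. By separation, this amounts to proving

$$\langle\nu,X\rangle\le\sum_i\ \max\big\{\langle\nu,y\rangle:\ y\in B(er_i,\tfrac52C_i)\big\} \tag{7}$$

for every nonzero $\nu$ of total mass zero. By continuity and scaling, we may take $\nu$ integer valued. Let $M$ be the mass of $\nu^+$.

**Partial transport.** Ship $\nu^+$ to $\nu^-$ by successive shortest paths, with tree distance as the cost. The source arcs have capacities $\nu^+$ and the sink arcs have capacities $\nu^-$. Perform each augmentation continuously.

The cost rises strictly with the mass shipped. When it reaches $a$, let $m(a)$ be the mass shipped, and let $\nu_a$ be the shipped part of $\nu^+$ minus the filled part of $\nu^-$. Beyond the final cost, set $m(a)=M$ and $\nu_a=\nu$.

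A simple source–sink path never reduces the flow on a source or sink arc. So both parts of $\nu_a$ grow with $a$. For $a\le b$ and any $y$ with rate $p$, we get

$$|\langle\nu_a,y\rangle|\le pa,\qquad \langle\nu_b-\nu_a,y\rangle\le\big(m(b)-m(a)\big)\operatorname{osc}y. \tag{8}$$

Up to constants, $B(r,K)$ consists of the 1-Lipschitz functions for the metric $\min(r\cdot\mathrm{dist},K)$. Take an optimal plan for this metric, and consider the part shipped between nodes with $r\cdot\mathrm{dist}\le K$. If that part has distance cost $a$, its mass is at most $m(a)$. So the whole plan costs at least $ra+K(M-m(a))$.

By duality, there are therefore $a_i\ge0$ for which the right side of (7) is at least

$$e\sum_ir_ia_i+\tfrac52\sum_iC_i\big(M-m(a_i)\big). \tag{9}$$

**One scale.** Define

$$p(a)=\sum_{i:\,a_i>a}r_i,\qquad c(a)=\sum_{i:\,a_i\le a}C_i.$$

For $a>0$, group the batteries according to whether $a_i\le a$, $a<a_i\le ea$, or $a_i>ea$. Apply Lemma 4 to the oracle's charges in these three groups. If $c(a)=0$, use any $c_1>0$ and let it tend to zero in the inequality below. We have

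$$\langle\nu_{e^2a}-\nu_a,X\rangle=\langle\nu_{e^2a}-\nu_a,y_3\rangle+\langle\nu_{ea}-\nu_a,y_2\rangle+\langle\nu_{ea}-\nu_a,y_1\rangle+\langle\nu_{e^2a}-\nu_{ea},y_1+y_2\rangle.$$

Bounding the four terms by (8) gives

$$\begin{aligned}\langle\nu_{e^2a}-\nu_a,X\rangle\le{}&(e^2+1)\,a\,p(ea)+(e+1)\,a\,\big(p(a)-p(ea)\big)\\&+3c(a)\big(m(ea)-m(a)\big)+2c(ea)\big(m(e^2a)-m(ea)\big).\end{aligned} \tag{10}$$

**All scales.** Integrate (10) against $da/a$ on $(0,\infty)$. The function $\langle\nu_a,X\rangle$ is continuous, is $O(a)$ near zero, and eventually equals $\langle\nu,X\rangle$. So the left side integrates to $2\langle\nu,X\rangle$.

Since $\int_0^\infty p(a)\,da=\sum_ir_ia_i$, the first line on the right integrates to

$$\Big(e+1+\frac{e^2-e}{e}\Big)\sum_ir_ia_i=2e\sum_ir_ia_i.$$

The second line integrates to

$$5\sum_iC_i\int_{a_i}^\infty\big(m(ea)-m(a)\big)\frac{da}a=5\sum_iC_i\int_0^1\big(M-m(e^ua_i)\big)\,du\le5\sum_iC_i\big(M-m(a_i)\big).$$

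Thus $\langle\nu,X\rangle$ is at most (9), which proves (7). Since $5/2<e$, the mix $e\alpha$ covers $E$ causally. ∎

### D: Proof of Theorem 3

**Part (a), lower bound.** The case $D=2$ is trivial. For $D\ge3$, take batteries $(D-2,D-2)$ and $(1,D)$, with prices $D-2$ and $2$. The cost of $\alpha$ is then $f_\alpha(2)$. Hence $J^*\le f(2)=D$, while Theorem 1 gives $J^{**}\ge F(2)=2D-2$.

**Part (a), upper bound.** Put $\gamma=2-2/D$. Split an optimal oracle fleet, and let $f,R,C$ refer to the result. Let $c$ be its capacity at durations at most $3$, and $p$ its rate at durations at least $4$. By (5), it suffices to show

$$\min\{C,\ Rn,\ 2c+pn\}\le\gamma f(n)\qquad\text{for all integers }n\ge1.$$

This is clear for $n=1$ and for $n\ge D$. For other $n$ we bound the minimum by a convex combination. We then check the inequality for a single battery of unit rate and duration $\tau\in[D]$, which suffices by linearity.

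For $n=2$, use $(1-2/D)\,2R+(2/D)\,C$. The required inequality is $2-4/D+2\tau/D\le\gamma\min(2,\tau)$. It holds both for $\tau=1$ and for $2\le\tau\le D$.

For $3\le n<D$, use $wC+(1-w)(2c+pn)$, where

$$w=\min\Big\{1,\ \frac{(\gamma-1)n}{D-n}\Big\}\ge\frac2D.$$

- If $\tau\le3$, the battery contributes $(2-w)\tau\le\gamma\tau$.
- If $\tau\ge\max(4,n)$, it contributes $n+w(\tau-n)\le\gamma n$.
- If $4\le\tau<n$, we need $(1-w)(n-\tau)\le(\gamma-1)\tau$.

In the last case $D\ge6$, and it is enough to treat $\tau=4$ and $w<1$. The inequality then reads

$$(\gamma-1)\Big[\frac4{n-4}+\frac D{D-n}-1\Big]\ge1.$$

By Cauchy–Schwarz, the bracket is at least $(2+\sqrt D)^2/(D-4)-1=4/(\sqrt D-2)$. So it suffices that $\sqrt D+8/D\le6$. This expression is convex in $\sqrt D$, and the inequality holds at $D=6$ and $D=33$.

**Part (b).** The upper bound is Theorem 2. For the lower bound, we build a fleet for which $\alpha=(2,\dots,2)$ does not cover $\bigoplus_iS_i$ causally. Then (S) gives prices with $J^{**}>2\sum_i\pi_i\ge2J^*$. This suffices because $\gamma(D)$ is nondecreasing.

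*Step 1: a chain of signs.* Let $m$ be a multiple of $10$, and put $q=(m+1)/(m-1)$. Let $\xi_1=1$, and let $\xi_{j+1}=\pm\xi_j$, with independent flips of probability $1/(m+1)$. Then $q^j\xi_j$ is a martingale. For $j\ge2$, define

$$U_j=(1-q^{-1})\sum_{k\ge0}q^{-k}\,\mathbf 1\{\xi_{j+k}\ne\xi_{j-1}\}.$$

Its law does not depend on $j$, and $\mathbb EU_j=q/(2q+2)\to1/4$ as $m\to\infty$.

Consider the event that the first flip after $\xi_{j-1}$ comes within $m$ transitions and is followed by $m/10$ transitions without a flip. Its probability tends to $(1-e^{-1})e^{-0.1}>0.57$. On this event,

$$U_j\ge q^{-m}(1-q^{-m/10})\to e^{-2}(1-e^{-0.2})>\eta:=0.02.$$

Since $|U_j-\eta|\le U_j-\eta+2\eta\mathbf 1\{U_j<\eta\}$, we obtain

$$\limsup_{m\to\infty}\mathbb E|U_j-\eta|\le0.25-0.02+0.04\cdot0.43<\tfrac14.$$

Fix $m$ so that $\theta:=2\,\mathbb E|U_j-\eta|<1/2$. Then fix an integer $\ell$ with $2(\theta\ell+m)<\ell$. Define

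$$z=q^\ell\xi_\ell,\qquad\lambda=\sum_{j=1}^\ell q^{-j}\xi_j,\qquad r_1=q,\qquad r_j=q^j-q^{j-1}\quad(2\le j\le\ell).$$

Put $u_1=0$, and $u_j=\sum_{k<j}q^{-k}\xi_k+(1-2\eta)\xi_{j-1}/r_j$ for $j\ge2$. We claim that

$$\mathbb E[\lambda z]=\ell,\qquad\sum_{j=1}^\ell r_j\,\mathbb E|\lambda-u_j|\le\theta\ell+m. \tag{11}$$

The identity follows from the martingale property. For the inequality, first extend the sum defining $\lambda$ to infinity. Then $r_j(\lambda-u_j)=2\xi_{j-1}(\eta-U_j)$ for $j\ge2$, so each such term contributes $\theta$. Truncating the sum at $\ell$ adds at most $1/(q-1)$ in total. The term $j=1$ is at most $q/(q-1)$. These last two bounds sum to $m$.

*Step 2: a deterministic signal.* Let $M$ be a large integer, and put $n_j=M((m+1)M)^{\ell-j}$. A level-$j$ block will be a time interval of length $n_j$ carrying a sign. The window $[n_1]$ is the level-1 block, with sign $+1$.

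For $j<\ell$, cut each level-$j$ block into $M$ groups of $m+1$ consecutive level-$(j+1)$ blocks. In each group, the first $m$ blocks inherit the sign and the last takes the opposite sign.

At a uniformly random time, the signs of the enclosing blocks have the law of $(\xi_1,\dots,\xi_\ell)$. So $z$, $\lambda$ and $u_j$ become sequences on $[n_1]$, and expectations become time averages.

Let $Z$ be the running sum of $z$, with $Z(0)=0$. Put $C_j=4q^\ell(m+1)n_j$ for $j\le\ell$, and $C_{\ell+1}=0$. For $1\le j<\ell$, the sequence $z-q^j\xi_j$ is bounded by $2q^\ell$ and sums to zero over each group of level-$(j+1)$ blocks. Hence

$$|Z(t)-Z(s)|\le(r_1+\dots+r_j)|t-s|+C_{j+1}.$$

The same bound holds trivially for $j=0$ and $j=\ell$. Take the least $j<\ell$ with $C_{j+1}<r_{j+1}|t-s|$, or $j=\ell$ if there is none. This gives

$$|Z(t)-Z(s)|\le\phi(|t-s|)\le K,\qquad\text{where }\ \phi(n)=\sum_{j=1}^\ell\min(r_jn,C_j),\quad K=\sum_{j=1}^\ell C_j. \tag{12}$$

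*Step 3: the fleet.* Take the batteries $(r_j,C_j)$ for $j\in[\ell]$, a fast battery $(2K,2K)$, and a reservoir $(1/M,3K)$. Let $T=D+n_1+1$.

The demand charges at a constant rate to $3K$ over $D$ periods and then follows $z$. Counting time from the end of this ramp, $X(t)=3K+Z(t)\in[2K,4K]$.

Fix $t\in\{0,\dots,n_1\}$. Each row below gives charges that sum to $X(s)$ for $0\le s\le t$, and both rows are feasible by (12).

| Battery $j$ | Reservoir | Fast battery |
|---|---|---|
| $\min(r_j(t-s),C_j)$ | $X(t)-2K$ | $2K+Z(s)-Z(t)-\phi(t-s)$ |
| $C_j-\min(r_j(t-s),C_j)$ | $X(t)-K$ | $Z(s)-Z(t)+\phi(t-s)$ |

Constant charging during the ramp reaches either state at $s=0$. At $s=t$, the fast battery is full in the first row and empty in the second. So the next demand sample can be either $-2K$ or $+2K$.

Suppose the doubled fleet covers $E$ causally. Its fast battery has capacity $4K$, and the others have total rate at most $2(q^\ell+1)$. To meet both jumps, the fast battery must stay within $2(q^\ell+1)$ of charge $2K$ at every such $t$.

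For each battery, average $\lambda$ times its charge increment over the window. Below, the constants in $O(\cdot)$ depend only on $m$ and $\ell$.

- The fast battery contributes $O(1/M)$, because $\lambda$ is constant on blocks of length $M$.
- The reservoir contributes $O(1/M)$, by its rate limit.
- Battery $j$ contributes at most $2r_j\mathbb E|\lambda-u_j|+O(1/M)$. Indeed $u_1=0$, while for $j\ge2$ the sequence $u_j$ is constant on blocks of length $n_{j-1}$, and $C_j/n_{j-1}=O(1/M)$.

The increments sum to $z$. So (11) gives $\ell\le2(\theta\ell+m)+O(1/M)$, which is false for large $M$. ∎

### E: Proof of Proposition 2

Let $\alpha=(\frac12,\frac52,1)$. Then $f_\alpha(n)=1+3.5n$ for $1\le n\le6$, and $f_\alpha(n)=16+n$ for $6\le n\le24$. Since $F(1)=4$ and $F(n)\le\min(4+2n,\,16+n)$, this mix is feasible in (2). By (S), it remains to show that it does not cover $E$ causally.

Charge at a constant rate to total energy $14$ over 24 periods, and call that moment time $0$. Then apply the samples $(2,2,2,-2)$. The following states of the unit batteries show that four continuations belong to $E$.

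| | States from time $0$ | Continuation |
|---|---|---|
| (i) | $(2,6,6)$ | release 14 in six periods |
| (ii) | $(0,0,14),(0,1,15),(0,2,16),(0,3,17)$ | absorb 4 in one period |
| (iii) | $(2,0,12),(2,1,13),(2,2,14),(2,3,15),(2,2,14)$ | release 4 in one period |
| (iv) | $(0,0,14),(1,0,15),(2,0,16),(2,1,17),(0,0,18)$ | absorb 14 in six periods |

Let $y_i$ be the charges under a causal policy. The purchased rates are $1$, $2.5$ and $1$, and $P=y_1+y_2$ lies in $[0,16]$.

By (i), $P(0)\ge8$, and so $P(3)\ge11$. By (ii), $y_1(3)\le0.5$. Hence $y_2(3)\ge10.5$ and $y_2(4)\ge8$. By (iii), $y_1(4)\ge0.5$, so $P(4)\ge8.5$. But (iv) requires $P(4)\le8$, a contradiction. ∎
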